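# Universal Priors Can Be Forced to Overfit: The Exact Worst-Case Gap of MAP Meta-Learning in Few-Shot Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior-based meta-learning extracts a prior from related tasks and then solves each new task by maximum a posteriori (MAP) estimation. Non-injective change-of-variable (NCoV) models were proposed to make this prior universal. We determine how close such a method can come to the Bayes learner in linear regression with $N$ samples, $d>N$ parameters, Gaussian noise of variance $\sigma^2$, and a square-integrable random design $X$ whose row space has a density.

We construct finite task distributions, at high signal-to-noise ratio, on which every exact MAP learner must either stray from the Bayes learner or interpolate the noise. The worst-case excess risk is therefore at least $\sigma^2\,\mathbb E\operatorname{tr}(XX^\top)^{-1}$. This holds for every prior, even if the regularization weight is tuned to each dataset. For $N\ge2$, one-layer Sylvester NCoVs of unrestricted width with a tuned weight approach this bound, so the constant is exact. With a fixed weight, the worst-case excess risk is exactly $\sigma^2N/d$ for random orthogonal inputs and $N\ge2$, and it is infinite for i.i.d. Gaussian inputs.

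## 1 Introduction

A learner with few samples must rely on prior knowledge. Meta-learning acquires this knowledge from related tasks, often as a regularizer that is added to the training loss of every new task. It is natural to expect that a sufficiently expressive prior brings such a learner close to the Bayes optimum.

Zhang, Sadeghi and Giannakis [17] pursue this idea with MetaNCoV. Their prior is the image of a Gaussian vector under a possibly non-injective map, and each task is solved by MAP estimation of the latent vector. They establish universal approximation results for the prior. These results concern the distributions that the map can generate, and leave open the risk of the resulting learner.

Earlier work gives reason for optimism. For a fixed design, the posterior mean is itself a penalized least-squares estimate, with a penalty that may depend on the design [8, 9]. Known obstructions restrict the penalty to be convex or quadratic [2, 3, 15], or require it to serve two noise levels [11]. In few-shot learning, however, each task has its own inputs, so one prior must serve a continuum of designs.

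We show that this alone creates a gap, and we compute its worst-case size. For underdetermined linear regression with a random row space that has a density, we prove three results.

- i) On suitable random pools of tasks, a MAP learner that stays within $O(\sigma)$ of the Bayes learner must interpolate its noisy labels as $\sigma\to0$. This gives the lower bound $\sigma^2\,\mathbb E\operatorname{tr}(XX^\top)^{-1}$ on the worst-case excess risk, for all priors and all data-dependent regularization weights.
- ii) For $N\ge2$, one-layer Sylvester NCoVs approach this bound with a tuned weight. For random orthogonal inputs a fixed weight suffices. In these settings no richer prior model can improve the worst-case guarantee.
- iii) For i.i.d. Gaussian inputs and a fixed weight, the worst-case excess risk of the best prior is infinite.

## 2 Problem setup

Fix $1\le N<d$ and $\sigma>0$. A task is a vector $\phi\in\mathbb R^d$ drawn from a distribution $Q$ with finite second moment. Its training set is $D=(X,y)$, where

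$$y=X\phi+\sigma\xi,\qquad X\in\mathbb R^{N\times d},\qquad \xi\sim\mathcal N(0,I_N),$$

and $X,\phi,\xi$ are independent. Let $V$ be the row space of $X$, $P_V$ the orthogonal projection onto $V$, and $X^\dagger$ the pseudoinverse. Write $\mathrm{Gr}$ for the set of $N$-dimensional subspaces of $\mathbb R^d$ and $dV$ for its uniform probability measure.

We call the design **regular** if $X$ has rank $N$, $\mathbb E\|X\|^2<\infty$, and the law of $V$ has a density with respect to $dV$. Two examples are the **Gaussian design**, with i.i.d. $\mathcal N(0,1)$ entries, and the **orthogonal design**, with uniformly random orthogonal rows of length $\sqrt d$. Define

$$\tau:=\mathbb E\operatorname{tr}(XX^\top)^{-1}=\mathbb E\|X^\dagger\xi\|^2\in(0,\infty].$$

The Bayes learner is $m(D):=\mathbb E[\phi\mid D]$. On a fresh isotropic input, the squared validation error of a learner $\hat\phi(D)$ exceeds that of $m$ by

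$$\operatorname{gap}_Q(\hat\phi):=\mathbb E\|\hat\phi(D)-m(D)\|^2 .$$

A **MAP learner** outputs $\hat\phi(D)=f(\hat z(D))$, where

$$\hat z(D)\in\operatorname*{argmin}_{z\in\mathbb R^{d'}}\ \frac{\|y-Xf(z)\|^2}{2\sigma^2}+\lambda(D)\,\mathcal R(z).\tag{1}$$

Here $d'$ is arbitrary and $f$ is continuous. The regularizer $\mathcal R:\mathbb R^{d'}\to[0,\infty]$ is finite somewhere and has compact sublevel sets. Ties are broken lexicographically. The weight is **fixed** if $\lambda\equiv1$, and **tuned** if $\lambda$ may be any positive Borel function of $D$. Taking $f$ to be the identity gives ordinary regularized least squares.

A **Sylvester learner** is the case

$$d'=d,\qquad \mathcal R(z)=\tfrac12\|z\|^2,\qquad f(z)=z+\mathbf A\operatorname{sig}(\mathbf Bz+\mathbf c),$$

with logistic activation and any finite width. With a fixed weight, this is the task-level problem of MetaNCoV [17, Eq. (10b)].

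The **worst-case gap** of a class $\mathcal C$ of learners is

$$\sup_Q\ \inf_{\hat\phi\in\mathcal C}\ \operatorname{gap}_Q(\hat\phi).$$

The learner is chosen after $Q$. A lower bound therefore applies even with unlimited meta-training data and exact meta-optimization.

## 3 Limits of meta-learning with universal priors

We first isolate the property of (1) that causes the gap, and then bound the gap from both sides. Proofs are in the appendices.

### 3.1 Forced interpolation

A shared prior ranks candidate solutions in the same order for every task. The lower bound uses nothing else about it.

**Definition 3.1.** A Borel learner $\hat\phi$ is *ranked* if there is a real Borel function $T$ such that, for all datasets $D=(X,y)$ and $D'$,

$$T(D')\le T(D)\quad\Longrightarrow\quad\|y-X\hat\phi(D')\|\ge\|y-X\hat\phi(D)\|.\tag{2}$$

Every MAP learner is ranked, whether its weight is fixed or tuned. Indeed, take $T(D)=\mathcal R(\hat z(D))$. If (2) failed, $\hat z(D')$ would beat $\hat z(D)$ in (1).

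The hard task distributions are random finite pools. Given $\eta>0$, draw

$$u_1,\dots,u_k\ \text{ i.i.d. uniformly from the unit ball of }\mathbb R^d,\qquad k=\lceil\eta\sigma^{-N}\rceil,\tag{3}$$

and let $Q$ be uniform on these points.

**Theorem 3.2** (Forced interpolation). *Fix a regular design and $\eta,K,\delta,\theta>0$. For every sufficiently small $\sigma$ there is a set $\Omega_\sigma$ of pools (3), of probability at least $1-\theta$, with the following property. For every pool in $\Omega_\sigma$ and every ranked learner,*

$$\Pr\big(\|\hat\phi-m\|\le K\sigma\ \text{ and }\ \|y-X\hat\phi\|\ge\delta\sigma\ \big|\ \text{pool}\big)\le\theta .$$

*Remark 3.3* (Mechanism). The posterior mean mixes the pool members that fit the data about equally well. As the dataset varies, these mixtures spread through all $d$ dimensions, and so do the outputs of any learner close to $m$. A new task imposes only $N<d$ equations. Many outputs produced for other tasks therefore fit it almost exactly, and we show that one of them is typically ranked no worse than the current output. By (2), the current output must fit almost exactly too.

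### 3.2 A lower bound for every prior

When $\eta$ is small, the Bayes learner removes nearly all of the label noise. Being forced to fit that noise then has a definite cost.

**Theorem 3.4** (Lower bound). *Fix a regular design, $\sigma>0$, and a real number $\tau'<\tau$. There is a finitely supported $Q$ on which every ranked learner, and hence every MAP learner, satisfies*

$$\operatorname{gap}_Q(\hat\phi)\ge\sigma^2\tau'.$$

*Remark 3.5* (Other training losses). Theorems 3.2 and 3.4 remain true if the residual norm in (2) is replaced by $\ell((y-X\hat\phi)/\sigma)$. Here $\ell$ is any fixed function that is continuous at $0$ and satisfies $\inf_{\|v\|\ge\delta}\ell(v)>\ell(0)$ for all $\delta>0$. The only change to the proof is a smaller constant in the choice of $\varepsilon_n$ in Appendix A.3.

### 3.3 What Sylvester NCoVs attain

**Theorem 3.6** (Matching upper bound). *Let $N\ge2$, let the design be regular, and let $Q$ have finite second moment. For every $\epsilon>0$:*

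- *i) some Sylvester learner with a tuned weight has $\operatorname{gap}_Q\le\sigma^2\tau+\epsilon$;*
- *ii) if $X^\top X$ is a function of $V$, as in the orthogonal design, the same holds with a fixed weight.*

*Remark 3.7* (The prior need not resemble the tasks). The construction for ii) stores all information about $Q$ in an arbitrarily small latent ball. As $\epsilon\to0$, the laws of $f(z)$ for Gaussian $z$ can be made to converge weakly to one distribution that does not depend on $Q$. Approximating the task distribution is thus unnecessary for the optimal worst-case guarantee.

The condition in ii) cannot simply be dropped.

**Theorem 3.8** (Fixed weight and Gaussian inputs). *Consider the Gaussian design with $1\le N<d$. For every $\sigma>0$ and $\Delta<\infty$, there is a finitely supported $Q$ on which every fixed-weight MAP learner has $\operatorname{gap}_Q>\Delta\sigma^2$.*

*Remark 3.9* (Scope). The gaps are additive, and no lower bound on the ratio to the Bayes risk is claimed. The hard pools have a high signal-to-noise ratio. The proofs give no rate for that ratio or for the width in Theorem 3.6. The lower bounds concern exact solutions of (1). A few unrolled gradient steps, as in the implementation of [17], need not define a ranked learner.

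## 4 Evaluation for standard designs

The orthogonal design has $\tau=N/d$. For the Gaussian design, the inverse Wishart mean gives $\tau=N/(d-N-1)$, which is infinite when $d=N+1$. Theorems 3.4, 3.6 and 3.8 yield Table 1.

**Table 1.** Exact worst-case gaps for $2\le N<d$. Each entry holds both for Sylvester learners and for all MAP learners.

| Design | Fixed weight | Tuned weight |
|---|---|---|
| Orthogonal | $\sigma^2N/d$ | $\sigma^2N/d$ |
| Gaussian | $\infty$ | $\sigma^2N/(d-N-1)$ |

The first row changes abruptly at $N=d$. There the problem is Gaussian denoising, and a penalty reproduces the Bayes learner exactly [8]. Removing one sample raises the worst-case gap to $(1-1/d)\sigma^2$. This is almost the entire error $\sigma^2$ of unregularized least squares with $d$ samples.

## 5 Conclusions and outlook

In few-shot linear regression with a regular design, a prior shared across tasks can force a MAP learner to fit noise that the Bayes learner removes. For $N\ge2$ and a tuned weight, the worst-case cost is exactly the variance of interpolation, and one Sylvester layer already achieves it. Questions left open include i) how the gap depends on a bound on the signal-to-noise ratio; ii) the width needed to approach it; and iii) the corresponding limits for unrolled solvers.

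## References

[1] M. Advani and S. Ganguli. An equivalence between high dimensional Bayes optimal inference and M-estimation. arXiv:1609.07060, 2016.

[2] S. Banert, C. Brauer, D. Lorenz, and L. Tondji. Why the noise model matters: A performance gap in learned regularization. arXiv:2510.12521, 2025.

[3] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

[4] C. Cheng and R. F. Barber. Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405, 2026.

[5] C. Cheng, J. Duchi, and R. Kuditipudi. Memorize to generalize: On the necessity of interpolation in high dimensional linear regression. arXiv:2202.09889, 2022.

[6] K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society*, 53:48–64, 1986.

[7] K. Falconer, J. Fraser, and X. Jin. Sixty years of fractal projections. arXiv:1411.3156, 2014.

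[8] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59(5):2405–2410, 2011.

[9] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *NeurIPS*, 2013.

[10] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

[11] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

[12] V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139, 2019.

[13] H. Q. Nguyen, E. Bostan, and M. Unser. Learning convex regularizers for optimal Bayesian denoising. *IEEE Transactions on Signal Processing*, 66(4):1093–1105, 2018.

[14] A. Raventós, M. Paul, F. Chen, and S. Ganguli. Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*, 2023.

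[15] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

[16] T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks*, 173:106181, 2024.

[17] Y. Zhang, A. Sadeghi, and G. B. Giannakis. Meta-learning universal priors using non-injective change of variables. *NeurIPS*, 2024.

## A Proof of Theorem 3.2

With $p=X^\dagger y$, the solution set $\{u:Xu=y\}$ equals $p+V^\perp$. We parametrize such sets by $\mathcal A:=\{(V,p):V\in\mathrm{Gr},\ p\in V\}$, with measure $dV\,dp$.

For a uniformly distributed subspace $W$ of dimension $l\in\{1,\dots,d-1\}$ and a Borel function $g\ge0$,

$$\int\!\!\int_Wg(\omega)\,d\omega\,dW=c_{l,d}\int_{\mathbb R^d}g(\omega)\|\omega\|^{l-d}\,d\omega.\tag{4}$$

Indeed, both sides define rotation-invariant measures that give the centered ball of radius $r$ a mass proportional to $r^l$.

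Throughout, $s:=N+\frac14$, so $N<s<d$. Constants $C$ may change from line to line.

### A.1 Two lemmas on projections

The first lemma is a finite-scale form of Kaufman's Fourier proof of Marstrand's projection theorem [10]; see also [7].

Let $\kappa$ be a smooth radial probability density supported in the open unit ball of $\mathbb R^N$. Being radial, it defines a function on every $V$.

**Lemma A.1.** *Let $\varepsilon_n\to0$. Let $\mu_n$ be measures of mass at most one on a fixed ball, converging weakly to $q(u)\,du$, and suppose that*

$$\sup_n\iint(\|u-u'\|+\varepsilon_n)^{-s}\,d\mu_n(u)\,d\mu_n(u')<\infty.$$

*Then $h_n\to h$ in $L^2(\mathcal A)$, where*

$$h_n(V,p):=\varepsilon_n^{-N}\!\int\kappa\Big(\frac{p-P_Vu}{\varepsilon_n}\Big)d\mu_n(u),\qquad h(V,p):=\int_{V^\perp}q(p+v)\,dv.$$

*Proof.* Plancherel's theorem on each $V$, followed by (4), gives

$$\|h_n-h\|_2^2=C\int_{\mathbb R^d}\big|\hat\kappa(\varepsilon_n\|\omega\|)\hat\mu_n(\omega)-\hat q(\omega)\big|^2\|\omega\|^{N-d}\,d\omega.$$

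The integral over any bounded set tends to zero by dominated convergence. For $t\ge1$,

$$\int_{\|\omega\|\le2t}|\hat\mu_n|^2\le e^2\!\int|\hat\mu_n|^2e^{-\|\omega\|^2/2t^2}=Ct^d\!\iint e^{-t^2\|u-u'\|^2/2}\,d\mu_n\,d\mu_n\le Ct^{d-s}(1+t\varepsilon_n)^s.$$

The last step uses $e^{-t^2a^2/2}\le C(1+ta)^{-s}$ and $t(a+\varepsilon_n)\le(1+ta)(1+t\varepsilon_n)$.

Since $|\hat\kappa(x)|^2\le C(1+x)^{-s}$, the shell $t\le\|\omega\|\le2t$ contributes at most $Ct^{N-s}$ to $\int|\hat\kappa(\varepsilon_n\|\omega\|)\hat\mu_n|^2\|\omega\|^{N-d}$. Summing over dyadic shells shows that the tails are small uniformly in $n$. Fatou's lemma gives the same tail bound for $\hat q$. ∎

The second lemma is the core of the lower bound. It makes no assumption on the rank $T_n$.

**Lemma A.2.** *Let $\varepsilon_n\to0$. Let $(V_n,p_n,u_n,T_n)$ be random elements of $\mathcal A\times\mathbb R^d\times\mathbb R$, and let primes denote independent copies. Suppose that, for a constant $C$:*

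- *(a) $\|u_n\|\le C$, $\|p_n-P_{V_n}u_n\|\le C\varepsilon_n$, and $(V_n,p_n)$ has density at most $C$;*
- *(b) $\mathbb E(\|u_n-u_n'\|+\varepsilon_n)^{-s}\le C$;*
- *(c) every weak limit point of the laws of $(V_n,u_n)$ has a density with respect to $dV\,du$.*

*Then, for all large $n$,*

$$\Pr\big(T_n'\le T_n,\ \|p_n-P_{V_n}u_n'\|<\varepsilon_n\big)>0.$$

*Proof.* Suppose that the probability vanishes along a subsequence.

**Step 1: uniform ranks.** Let $F_n$ be the cdf of $T_n$, and let $U$ be independent and uniform on $[0,1]$. Put

$$S_n:=F_n(T_n-)+U\,[F_n(T_n)-F_n(T_n-)].$$

Then $S_n$ is uniform on $[0,1]$, and $S_n'<S_n$ implies $T_n'\le T_n$.

Pass to a subsequence along which $(V_n,p_n,u_n,S_n)$ converges in law to $(V,p,u,S)$. The limit has $S$ uniform and $p=P_Vu$. By (c), the pair $(V,u)$ has a density.

**Step 2: passage to the limit.** Fix a rational $t\in(0,1)$. Let $\mu_{n,t}$ be the law of $u_n$ restricted to $\{S_n\le t\}$. These measures converge weakly to the law of $u$ restricted to $\{S\le t\}$, which has a Borel density $q_t$. Lemma A.1 gives functions $h_{n,t}\to h_t$ in $L^2$.

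Let $g_{n,t}$ be the density of $(V_n,p_n)$ restricted to $\{S_n>t\}$. By (a), these densities are uniformly bounded and supported in one compact set. They therefore converge weakly in $L^2$ to the density $g_t$ of $(V,p)$ restricted to $\{S>t\}$. By our supposition,

$$\langle h_{n,t},g_{n,t}\rangle=\varepsilon_n^{-N}\,\mathbb E\Big[\kappa\Big(\frac{p_n-P_{V_n}u_n'}{\varepsilon_n}\Big);\ S_n'\le t<S_n\Big]=0.$$

One factor converges strongly and the other weakly, so $\langle h_t,g_t\rangle=0$.

**Step 3: two descriptions of the rank.** Almost surely,

$$S\le t\ \Longrightarrow\ q_t(u)>0\ \Longrightarrow\ h_t(V,P_Vu)>0\ \Longrightarrow\ S\le t.$$

The first implication follows from the definition of $q_t$. For the second, Fubini's theorem shows that $\{u:q_t(u)>0,\ h_t(V,P_Vu)=0\}$ is Lebesgue-null for every $V$, and $(V,u)$ has a density. The third is Step 2.

Define $j(u):=\inf\{t:q_t(u)>0\}$ and $J(V,p):=\inf\{t:h_t(V,p)>0\}$, where $t$ ranges over the rationals in $(0,1)$ and $\inf\emptyset:=1$. Then

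$$S=j(u)=J(V,P_Vu)\quad\text{almost surely.}$$

**Step 4: contradiction.** Let $q$ be the density of $u$. The set

$$E:=\{(V,u):q(u)>0,\ j(u)=J(V,P_Vu)\}$$

has probability one, and hence positive $dV\,du$ measure. Let $a(V,p)$ be the volume of $\{v\in V^\perp:(V,p+v)\in E\}$. The function $j$ is constant on each such slice. Applying (4) to $V^\perp$ gives

$$0<\int a^2\,dV\,dp\le C\iint\mathbf 1\{q(u)q(u+v)>0,\ j(u)=j(u+v)\}\,\|v\|^{-N}\,du\,dv.$$

Thus two independent copies of $u$ have the same value of $j$ with positive probability. This is impossible, because $j(u)=S$ is uniform. ∎

### A.2 Estimates for random pools

Write $\mathbf P$ and $\mathbf E$ for probability and expectation over both the pool and the tasks. Let $I$ be the index of the true task, so $\phi=u_I$. Take $\sigma$ small enough that $k\ge2$ and $\eta\le k\sigma^N\le2\eta$. Put

$$b_j:=\frac{y-Xu_j}{\sigma},\qquad Z:=\sum_je^{-\|b_j\|^2/2},\qquad w_j:=\frac{e^{-\|b_j\|^2/2}}{Z}.$$

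Then $m=\sum_jw_ju_j$. Given $X$ and the pool, the density of $y$ is

$$(2\pi)^{-N/2}\,Z/(k\sigma^N).\tag{5}$$

For $L\ge1$, let $\mathcal X_L$ be the set of designs whose singular values lie in $[1/L,L]$ and at whose row space the density of $V$ is at most $L$. Then $\Pr(X\in\mathcal X_L)\to1$ as $L\to\infty$. For $X\in\mathcal X_L$, the density $g_X$ of $Xu_1$ is bounded by a constant that depends only on $N,d,L$. We write $C_L$ for such constants.

**Lemma A.3.** $\ \mathbf E\big[\,1-w_I+\|X(m-u_I)\|/\sigma\,;\ X\in\mathcal X_L\big]\le C_L\eta.$

*Proof.* Let $a_j:=X(u_j-u_I)/\sigma$. The integrand is at most $\sum_{j\ne I}w_j(1+\|a_j\|)$. Moreover,

$$w_j\le\min\{1,w_j/w_I\}\le(w_j/w_I)^{1/2}=\exp\big(a_j^\top\xi/2-\|a_j\|^2/4\big).$$

The last expression has mean $e^{-\|a_j\|^2/8}$ over $\xi$. Given $X$, $I$ and $u_I$, each $a_j$ with $j\ne I$ has density at most $C_L\sigma^N$. Integrate, and use $(k-1)\sigma^N\le\eta$. ∎

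For $M\ge1$, let $G$ be the set of **good datasets**, namely those satisfying

$$X\in\mathcal X_L,\quad\|y\|\le L+1,\quad Z\le M,\quad\|y-Xm\|\le M\sigma,\quad\|b_j\|\le M\text{ for at least two }j.$$

On $G$, the density (5) is at most $M/\eta$. Also $Z\ge e^{-M^2/2}$, and every index with $\|b_j\|\le M$ has

$$w_j\ge w_0:=e^{-M^2/2}/M.$$

**Lemma A.4.** *For fixed $\eta$ and $L$, $\ \lim_{M\to\infty}\limsup_{\sigma\to0}\mathbf P(X\in\mathcal X_L,\ D\notin G)=0$.*

*Proof.* On $\mathcal X_L$ we have $\|y\|\le L+\sigma\|\xi\|$ and $\mathbf E[Z\mid X]\le1+C_L\eta$. Also, $\|y-Xm\|/\sigma\le\|\xi\|+\|X(m-u_I)\|/\sigma$. Markov's inequality and Lemma A.3 therefore handle every condition except the last.

For the last, $b_I=\xi$ supplies one index, except with probability $\Pr(\|\xi\|>M)$. Condition on $X,I,u_I,\xi$. Almost surely $g_X$ is positive and continuous at $Xu_I$. As $\sigma\to0$, the probability that no other index has $\|b_j\|\le M$ tends to

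$$\exp\big(-\eta\,v_NM^Ng_X(Xu_I)\big),$$

where $v_N$ is the volume of the unit ball in $\mathbb R^N$. Apply dominated convergence, first in $\sigma$ and then in $M$. ∎

The next lemma says that posterior means are well spread, down to the noise scale.

**Lemma A.5.** *Fix $\eta,L,M$. Let $D,D'$ be independent datasets from the same pool, with posterior means $m,m'$. For small $\sigma$, all $r\ge\sigma$, and all Borel sets $W\subset\mathrm{Gr}^2$ of uniform measure $|W|$,*

$$\mathbf P\big(D,D'\in G,\ \|m-m'\|\le r,\ (V,V')\in W\big)\le C\,(r^d|W|+\sigma^s),$$

*where $C$ does not depend on $\sigma$, $r$ or $W$.*

*Proof.* Let $\beta$ be the product of the design law restricted to $\mathcal X_L$ and Lebesgue measure on $\{\|y\|\le L+1\}$. For every pool, the law of $D$ on $G$ is at most $(M/\eta)\beta$. It suffices to bound the event under $(\text{law of the pool})\otimes\beta\otimes\beta$, which makes the datasets independent of the pool.

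Let $\Lambda:=\log(1/\sigma)\ge M$. Call an index $j$ *active* for a dataset if $\|b_j\|\le\Lambda$.

**Case 1: two indices are active for both datasets.** If $j\ne l$ are active for $D$, then $\|y-Xu_j\|\le\sigma\Lambda$ and $\|P_V(u_j-u_l)\|\le2L\sigma\Lambda$. For a unit vector $e$ and uniform $V$, the variable $\|P_Ve\|^2$ has a Beta$(N/2,(d-N)/2)$ law, so $\Pr(\|P_Ve\|\le x)\le Cx^N$. The $\beta$-measure of these datasets is therefore at most

$$C(\sigma\Lambda)^N\min\{1,\sigma\Lambda/\|u_j-u_l\|\}^N.$$

Square this bound and use $\min\{1,x\}^{2N}\le x^{N+1/2}$. Since $N+\frac12<d$, we have $\mathbf E\|u_j-u_l\|^{-N-1/2}<\infty$. Summing over pairs bounds this case by

$$Ck^2(\sigma\Lambda)^{3N+1/2}\le C\sigma^s.$$

**Case 2: otherwise.** Because $D\in G$, some index $j$ has $\|b_j(D)\|\le M$ and is inactive for $D'$. Hence $w_j(D)\ge w_0$, while

$$w_j(D')\le e^{(M^2-\Lambda^2)/2}\le\sigma.$$

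Let $m^-$ be the posterior mean at $D'$ after $u_j$ is deleted from the pool. Then $\|m'-m^-\|\le2\sigma$, so $\|m-m^-\|\le3r$.

Fix $j$, $X$, $D'$, and all pool members other than $u_j$. This fixes $m^-$. The remaining variables satisfy three successive constraints.

1. The label $y$ lies within $(M+3L)r$ of $Xm^-$.
2. Given $y$, the vector $P_Vu_j$ lies within $LM\sigma$ of $X^\dagger y$.
3. Given $y$ and $P_Vu_j$, all weights at $D$ are fixed, and $m$ equals $w_jP_{V^\perp}u_j$ plus a fixed vector. Thus $P_{V^\perp}u_j$ lies in a ball of radius $3r/w_0$.

The admissible pairs $(y,u_j)$ consequently have measure at most $Cr^N\sigma^Nr^{d-N}$. Integration over $X$ and $D'$ contributes at most $C|W|$. Summation over $j$ contributes $k\le2\eta\sigma^{-N}$. The total is at most $Cr^d|W|$. ∎

### A.3 Completing the proof

We may assume $\theta<1$. By Lemma A.4, choose $L$ and $M$ so that $\mathbf P(D\notin G)\le\theta^2/8$ for small $\sigma$.

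Let $d_*:=d+N(d-N)$ be the dimension of $\mathrm{Gr}\times\mathbb R^d$, and put $r:=\sigma^{1/d_*}$. Define two functions of the pool:

$$Y_1:=\mathbb E\big[(\|m-m'\|+\sigma)^{-s};\ D,D'\in G\ \big|\ \text{pool}\big],$$

$$Y_2:=r^{-d_*}\Pr\big(D,D'\in G,\ \|m-m'\|\le2r,\ \|P_V-P_{V'}\|\le2r\ \big|\ \text{pool}\big).$$

Lemma A.5 at the radii $2^i\sigma\le4$ gives

$$\mathbf EY_1\le C\sum_{i\ge0:\ 2^i\sigma\le4}\big[(2^i\sigma)^{d-s}+2^{-is}\big]\le C.$$

Small balls of radius $r$ in $\mathrm{Gr}$ have measure comparable to $r^{N(d-N)}$, and $\sigma^s\le r^{d_*}$. The same lemma therefore gives $\mathbf EY_2\le C$.

By Markov's inequality, there is a constant $C_*$, independent of $\sigma$, for which

$$\Omega_\sigma:=\big\{\Pr(D\notin G\mid\text{pool})\le\theta/2,\quad Y_1+Y_2\le C_*\big\}$$

has probability at least $1-\theta$.

Suppose that the theorem fails along a sequence $\sigma_n\to0$, for some pools in $\Omega_{\sigma_n}$ and some ranked learners. Then the events

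$$B_n:=\{D\in G,\ \|\hat\phi-m\|\le K\sigma_n,\ \|y-X\hat\phi\|\ge\delta\sigma_n\}$$

have probability at least $\theta/2$. Draw $D$ conditionally on $B_n$. We apply Lemma A.2 to $(V,X^\dagger y,\hat\phi(D),T(D))$, with $\varepsilon_n:=\delta\sigma_n/L$.

- **Condition (a).** We have $\|\hat\phi\|\le1+K\sigma_n$ and $\|X^\dagger y-P_V\hat\phi\|\le(LM+K)\sigma_n$. The density bound follows from (5) and the definitions of $G$ and $\mathcal X_L$.
- **Condition (b).** This follows from $Y_1\le C_*$, because $\|m-m'\|+\sigma_n\le C(\|\hat\phi(D)-\hat\phi(D')\|+\varepsilon_n)$.
- **Condition (c).** Replace $(V,m)$ by a uniform point in the product of the $r$-balls around $V$ and $m$. The resulting density has squared $L^2$ norm at most $CY_2$, so every weak limit has an $L^2$ density. Since $r\to0$ and $\|\hat\phi-m\|\le K\sigma_n$, the laws of $(V,\hat\phi)$ have the same limits.

For large $n$, Lemma A.2 yields $D,D'\in B_n$ with $T(D')\le T(D)$ and

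$$\|y-X\hat\phi(D')\|\le L\,\|X^\dagger y-P_V\hat\phi(D')\|<\delta\sigma_n\le\|y-X\hat\phi(D)\|.$$

This contradicts (2). ∎

## B Proof of Theorem 3.4

Multiplying the tasks, the labels, the learner's outputs and $\sigma$ by $c>0$ multiplies every gap by $c^2$. It preserves the classes of ranked learners and of fixed-weight MAP learners. It is therefore enough to prove the claim for one small $\sigma$.

Let $\Psi(x):=\min\{K,\max\{x,0\}\}^2$, which is $2K$-Lipschitz. Suppose that $X\in\mathcal X_L$ and that the event in Theorem 3.2 does not occur. Then either $\|\hat\phi-m\|>K\sigma$, or

$$\|\hat\phi-m\|\ge\|X^\dagger X(\hat\phi-m)\|\ge\|X^\dagger(y-Xm)\|-L\delta\sigma.$$

For every pool in $\Omega_\sigma$ and every ranked learner, it follows that $\sigma^{-2}\operatorname{gap}_Q(\hat\phi)\ge Y-\theta K^2$, where

$$Y:=\mathbb E\big[\Psi\big(\|X^\dagger(y-Xm)\|/\sigma-L\delta\big);\ X\in\mathcal X_L\ \big|\ \text{pool}\big]\in[0,K^2].$$

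The variable $Y$ does not depend on the learner, and some pool in $\Omega_\sigma$ has $Y\ge\mathbf EY-\theta K^2$. Fix that pool. Since $y-Xm=\sigma\xi-X(m-u_I)$, Lemma A.3 gives

$$\sigma^{-2}\operatorname{gap}_Q(\hat\phi)\ge\mathbb E\big[\Psi(\|X^\dagger\xi\|);\ X\in\mathcal X_L\big]-2KL(\delta+C_L\eta)-2\theta K^2.$$

The first term increases to $\tau$ as $K,L\to\infty$. Choose $K$ and $L$ so that it exceeds $\tau'$. Then choose $\delta,\eta,\theta$ small, and finally $\sigma$ small. ∎

## C Proof of Theorem 3.6

For $E\subset\mathbb R^d$, define its *shadow* $\operatorname{Sh}(E):=\{(V,p)\in\mathcal A:p\in P_VE\}$. This is the family of solution sets that meet $E$. We use two published theorems.

**Theorem C.1** (Falconer [6]; see [7, Section 4]). *For every Borel set $O\subset\mathcal A$, there is a Borel set $E\subset\mathbb R^d$ whose shadow differs from $O$ by a $dV\,dp$-null set.*

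**Theorem C.2** (van Nuland [16]). *Every continuous function on $\mathbb R^d$ that vanishes at infinity is a uniform limit, on all of $\mathbb R^d$, of one-hidden-layer logistic networks.*

We need a localized, finite version of Theorem C.1.

**Lemma C.3.** *Let $\nu$ be a probability measure on $\mathcal A$ with a density, $B$ an open ball, $A\subset\operatorname{Sh}(B)$ a Borel set, and $\alpha>0$. There is a finite union $F\subset B$ of closed cubes with $\nu(\operatorname{Sh}(F)\,\triangle\,A)<\alpha$.*

*Proof.* For an open set $U\subset\mathrm{Gr}$ and an open ball $B'$, let

$$O(U,B'):=\{(V,p):V\in U,\ p\in P_VB'\}.$$

We first realize this open set, up to a null set, as the shadow of a Borel subset of $B'$. Take $E$ from Theorem C.1 for $\{(V,p):V\in U\}$, and put $E':=B'\cap(E+\mathbb Q^d)$. For almost every $V\notin U$, the set $P_VE'$ is null.

For almost every $V\in U$, the set $P_VE$ has positive measure. Fix such a $V$ and a ball $B(c,3r)\subset B'$. Some piece $E_0=E\cap B(x,r)$ has a projection of positive measure. The vectors $P_Va$ with $a\in\mathbb Q^d$ and $\|P_{V^\perp}(x+a-c)\|<r$ are dense in $V$. By the Lebesgue density theorem, the corresponding translates of $P_VE_0$ cover almost all of $V$.

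For such an $a$ and $e\in E_0$, the inequality $\|P_V(e+a-c)\|<r$ implies $e+a\in B(c,3r)$. Thus $P_VE'$ contains almost every point within $r$ of $P_Vc$. Countably many such balls cover $P_VB'$, which proves the claim.

Now choose an open set $O$ with $A\subset O\subset\operatorname{Sh}(B)$ and $\nu(O\setminus A)<\alpha/3$. By continuity of $(V,u)\mapsto(V,P_Vu)$, the set $O$ is a union of sets $O(U,B')$ with $B'\subset B$, and countably many suffice. Hence some Borel set $E''\subset B$ has shadow $O$, up to a null set.

The Jankov–von Neumann selection theorem chooses, measurably, a point of $E''$ in each solution set that meets $E''$. Inner regularity of the law of this point gives a compact set $F_0\subset E''$ with $\nu(O\setminus\operatorname{Sh}(F_0))<\alpha/3$.

Finally, take the union of the closed dyadic cubes that meet $F_0$. As the mesh shrinks, these unions eventually lie in $B$, and by compactness their shadows decrease to $\operatorname{Sh}(F_0)$. A sufficiently fine union is the required $F$. ∎

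*Proof of Theorem 3.6.* We may assume $\tau<\infty$. Define

$$\psi:=m+X^\dagger(y-Xm).$$

Then $X\psi=y$ and $\psi-m=\sigma\,\mathbb E[X^\dagger\xi\mid D]$. Jensen's inequality gives $\mathbb E\|\psi-m\|^2\le\sigma^2\tau$. It suffices to approximate $\psi$ in $L^2$ by Sylvester learners.

**Reduction to loops.** Let $\gamma:[0,\infty)\to\mathbb R^d$ be continuous, with $\|\gamma\|\le\rho$, $\gamma(0)=0$, and $\gamma=0$ on some interval $[t_*,\infty)$. Put

$$f_\gamma(z):=\gamma(\|z\|)+\chi(\|z\|)\,z,$$

where $\chi$ is zero on $[0,t_*]$, one on $[t_*+1,\infty)$, and linear in between. Let the weight $\lambda$ take finitely many positive values. Write $e(f,D)$ for the largest value of $\|f(z)-\psi(D)\|$ over all minimizers $z$ of (1), with $\mathcal R(z)=\|z\|^2/2$.

The map $f_\gamma(z)-z$ has compact support. By Theorem C.2, there are Sylvester maps $f_n$ converging uniformly to $f_\gamma$, and we may assume $\|f_n-f_\gamma\|_\infty\le1$. Comparison with $z=0$ shows that all their minimizers satisfy

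$$\|z\|\le(\|y\|+\|X\|)/(\sigma\sqrt\lambda).$$

The objectives converge uniformly on this ball, so $\limsup_ne(f_n,D)\le e(f_\gamma,D)$. The same bound provides a square-integrable majorant for $e(f_n,D)$. The reverse Fatou lemma gives

$$\limsup_n\mathbb E\,e(f_n,D)^2\le\mathbb E\,e(f_\gamma,D)^2.$$

It remains to make the right side small.

Fix $\epsilon\in(0,1)$. Whenever $\lambda(D)=1$, comparison with $z=0$ gives

$$e(f_\gamma,D)\le H:=\rho+\|y\|/\sigma+\|\psi\|.$$

Choose $\rho>1$ with $\mathbb E[H^2;\|\psi\|>\rho-1]<\epsilon$. This is possible because $H\le1+2\|\psi\|+\|y\|/\sigma$ on that event. Then choose $\alpha>0$ so that $H^2$ has integral below $\epsilon$ on every event of probability at most $\alpha$.

Cover the closed ball of radius $\rho-1$ by open balls $B_1,\dots,B_l$ of diameter $\epsilon$ inside the ball of radius $\rho$. According to the value of $\psi$, partition $\{\|\psi\|\le\rho-1\}$ into events $A_i$ on which $\psi\in B_i$. We will arrange the following property.

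> $(\ast)$ Outside an exceptional event of probability at most $\alpha$, every minimizer for $D\in A_i$ is mapped into $B_i$. On the exceptional event and outside $\bigcup_iA_i$, the weight is one.

This gives $\mathbb E\,e(f_\gamma,D)^2\le\epsilon^2+2\epsilon$, which suffices.

Both constructions use $N\ge2$ in the same way. The image of a polygonal path under $X$ is null in $\mathbb R^N$, and $y$ has a density given $X$. Hence, almost surely, no point of a given polygonal path fits the data exactly.

**Part i).** Write $\mathcal L(u):=\|y-Xu\|^2/2\sigma^2$ and $t_i:=4^i$. On $[0,t_1]$, let $\gamma$ run along a segment from $0$ into $B_1$.

Suppose that $\gamma$ is polygonal on $[0,t_i]$ and that $\gamma(t_i)\in B_i$. Choose $a_i>0$ so that $\mathcal L>a_i$ on all of $\gamma([0,t_i])$, except with probability $\alpha/2l$. Extend $\gamma$ in three stages.

1. On $[t_i,2t_i]$, follow a polygonal path in $B_i$. Make it so dense that, on $A_i$, it contains a point with $\mathcal L\le a_i/3$, except with probability $\alpha/2l$. This is possible because $\mathcal L(\psi)=0$.
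2. On $[2t_i,3t_i]$, stay at the endpoint of that path.
3. On $[3t_i,4t_i]$, move along a segment into $B_{i+1}$, or back to $0$ if $i=l$.

On the nonexceptional part of $A_i$, set $\lambda:=a_i/(6t_i^2)$. Set $\lambda:=1$ on all remaining datasets.

For a nonexceptional $D\in A_i$, some $z$ with $\|z\|\le2t_i$ has objective at most $2a_i/3$. Every $z$ with $\|z\|\le t_i$ has objective above $a_i$. Every $z$ with $\|z\|\ge3t_i$ has objective at least $3a_i/4$. All minimizers therefore satisfy $t_i<\|z\|<3t_i$ and are mapped into $B_i$. This proves $(\ast)$.

**Part ii).** With $p=X^\dagger y$, we have $\|y-Xu\|^2=(p-u)^\top X^\top X(p-u)$. By hypothesis, the posterior therefore depends only on $(V,p)$, and so does $\psi=p+m-P_Vm$. We may regard each $A_i$ as a Borel subset of $\operatorname{Sh}(B_i)$. The law $\nu$ of $(V,p)$ has a density because the design is regular and $\sigma>0$.

Lemma C.3 gives finite unions of cubes $F_i\subset B_i$ with $\nu(\operatorname{Sh}(F_i)\triangle A_i)<\alpha/2l$. Join every cube to the origin by a segment. Let $F$ be the union of the cubes, the segments and the origin. Outside an event of probability $\alpha/2$, the solution set of a dataset in $A_i$ meets $F$, and meets it only inside $F_i$.

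By concatenating segments and space-filling curves, write $F$ as the image of a continuous loop $\gamma$ on $[0,1]$ based at $0$. Extend it by zero. For $r<1$, use the loop $t\mapsto\gamma(t/r)$, with $t_*=1$ and $\lambda\equiv1$.

For each nonexceptional dataset in $A_i$, some $z$ with $\|z\|\le r$ has zero loss. Every minimizer then has norm at most $r$, and its image lies in $F$ with residual at most $\sigma r$. As $r\to0$, these images can accumulate only in $F_i\subset B_i$. Thus $(\ast)$ holds for sufficiently small $r$. ∎

In Part ii), the map equals $\chi(\|z\|)z$ outside the ball of radius $r$, whatever $Q$ is. This justifies Remark 3.7.

## D Proof of Theorem 3.8

Suppose that every finitely supported $Q$ admits a fixed-weight MAP learner with gap at most $\Delta\sigma^2$. By the scaling in Appendix B, this holds at every noise level. We use the pools and notation of Appendix A.2.

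**Step 1: doubling the data moves the posterior mean.** By Lemmas A.3 and A.4, we can choose $L$, then $\eta$, then $M$, so that $\mathbf P(D\in G,\ w_I\ge2/3)\ge0.9$ for small $\sigma$.

The weights $w_j^*$ at the dataset $(2X,2y)$ are proportional to $w_j^4$. On the event just described, $x_j:=w_j/w_I\le1/2$ for $j\ne I$. Therefore

$$\frac1{w_I}-\frac1{w_I^*}=\sum_{j\ne I}(x_j-x_j^4)\ge\frac78\cdot\frac{1-w_I}{w_I}.$$

This gives $w_I^*-w_I\ge(1-w_I)/2\ge w_0/2$, since some index other than $I$ has weight at least $w_0$.

The weights and the event depend on $u_I$ only through $P_Vu_I$. With all other variables fixed, the inequality $\|m(2X,2y)-m(X,y)\|<c$ confines $P_{V^\perp}u_I$ to a ball of radius $2c/w_0$. Hence, for a sufficiently small $c>0$ that does not depend on $\sigma$, the event

$$E:=\{D\in G,\ \|m(2X,2y)-m(X,y)\|\ge c\}$$

has $\mathbf P(E)\ge0.8$.

**Step 2: local continuity.** Let $D\in G$ and $\|v\|\le2$, and put $a_j:=2b_j+v$. The derivative of $m(2X,2y+\sigma v)$ with respect to $v$ has norm at most

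$$2\,\frac{\sum_j\|a_j\|e^{-\|a_j\|^2/2}}{\sum_je^{-\|a_j\|^2/2}}\le\frac{CZ}{e^{-(2M+2)^2/2}}\le C_1.$$

Choose $\delta\in(0,1]$ with $2C_1\delta\le c/2$.

**Step 3: the learner does not move.** For any pool, take a fixed-weight learner with gap at most $\Delta\sigma^2$. Define

$$\tilde D:=(2X,\tilde y),\qquad\tilde y:=\tfrac12y+\tfrac32X\hat\phi(D).$$

We use the proximal scaling identity, as in [13] and [11]. For every $u$,

$$\|\tilde y-2Xu\|^2=\|y-Xu\|^2+3\|X(u-\hat\phi(D))\|^2-\tfrac34\|y-X\hat\phi(D)\|^2.$$

The minimizers at $\tilde D$ therefore form a subset of those at $D$, and this subset contains $\hat z(D)$. Lexicographic tie-breaking gives

$$\hat\phi(\tilde D)=\hat\phi(D).\tag{6}$$

**Step 4: the new dataset is not atypical.** Fix $X$. Adding the optimality inequalities at two labels gives

$$(y_1-y_2)^\top\big(X\hat\phi(X,y_1)-X\hat\phi(X,y_2)\big)\ge0.$$

Thus $\|\tilde y_1-\tilde y_2\|\ge\|y_1-y_2\|/2$. Taking preimages under $y\mapsto\tilde y$ multiplies volume by at most $2^N$.

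Let $\mathcal B$ be the set of datasets with $\|\hat\phi-m\|>K\sigma$. Its probability, given the pool, is at most $\Delta/K^2$. Let $G':=\{D\in G:\|y-X\hat\phi\|<\delta\sigma\}$. On $G'$ we have $\tilde y=2y+\sigma v$ with $\|v\|\le2\delta$.

By (5), for $D\in G'$ the conditional label density is at most $M/\eta$ at $D$. At $\tilde D$ it is at least $(2\pi)^{-N/2}e^{-(2M+2)^2/2}/2\eta$. Moreover, the Gaussian law of $2X$ has a bounded density relative to that of $X$ on the bounded set $2\mathcal X_L$. Combining these facts,

$$\Pr(D\in G',\ \tilde D\in\mathcal B\mid\text{pool})\le C_2\Delta/K^2,$$

where $C_2$ does not depend on $K$, $\sigma$, the pool or the learner. Choose $K$ with $(1+C_2)\Delta/K^2\le0.1$.

**Step 5: contradiction.** Apply Theorem 3.2 with these $\eta,K,\delta$ and with $\theta=0.1$. For small $\sigma$, some pool in $\Omega_\sigma$ has $\Pr(E\mid\text{pool})\ge0.7$. For that pool, with probability at least $0.5$, we have $D\in E\cap G'$ and neither $D$ nor $\tilde D$ lies in $\mathcal B$. Step 2 and (6) then give

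$$c\le\|m(2X,2y)-m(\tilde D)\|+\|m(\tilde D)-m(D)\|\le c/2+2K\sigma.$$

This is false for small $\sigma$. ∎

## E Additional related works and comparisons

**Posterior means as penalized estimates.** Gribonval [8] and Gribonval and Machart [9] construct penalties that reproduce the posterior mean for a given observation model. Theorem 3.4 measures the cost of removing their dependence on the design. Advani and Ganguli [1] obtain Bayes-optimal M-estimators in a high-dimensional limit with log-concave signal and noise. Here the dimensions are fixed and the task distribution is unrestricted.

**Lower bounds for regularization.** Celentano and Montanari [3] and Tan, Yang and Rush [15] study barriers for convex penalties. Banert et al. [2] study quadratic penalties when the noise covariance is not learned.

The closest result for arbitrary nonconvex penalties is due to Liu [11]. For every compactly supported prior other than a point mass, Liu proves that a common regularizer incurs positive excess denoising risk at one of two noise levels. Theorem 3.4 needs only one noise level, and it applies to the orthogonal design, where all tasks have the same singular values. It also permits arbitrary tuning of the weight and has the optimal worst-case constant. Our proof of Theorem 3.8 combines forced interpolation with the scaling identity and the monotonicity argument used in [11].

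**Interpolation.** The quantity $\sigma^2\operatorname{tr}(XX^\top)^{-1}$ is the error of the ideal interpolator of Muthukumar et al. [12], where interpolation is assumed. Cheng, Duchi and Kuditipudi [5] and Cheng and Barber [4] show that near-interpolation is necessary when the Bayes learner itself nearly interpolates. On our pools with small $\eta$, the Bayes residual is instead close to the full noise vector, by Lemma A.3. Interpolation is forced by the shared prior.

**Finite task pools.** Uniform distributions on random finite sets of regression tasks are used by Raventós et al. [14] to study task diversity. Our construction takes the pool size proportional to $\sigma^{-N}$, the scale at which a bounded number of pool members typically compete to explain each dataset.
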